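# Infinitely Many-Armed Budgeted Bandits without a Cost Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study budgeted bandits with infinitely many arms when expected costs may be arbitrarily close to zero. The ratio of reward to cost can then be unbounded, and the optimal reward can grow faster than the budget $B$. We find the order of the optimal reward for every arm reservoir, and its leading term whenever costs are positive. We then determine how much of it can be guaranteed, as $B\to\infty$, without knowing the reservoir. With positive costs the answer is exactly $1/2$, and it is exactly $1/4$ if the budget is also unknown. If pulls can be free, both constants are multiplied by an explicit factor $q$. The guarantees require only that the ratio has a finite mean, without which the optimal reward is infinite. We also show that an algorithm with sub-linear regret on all reservoirs that have a cost floor cannot guarantee any positive fraction on those that do not.

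## 1 Introduction

In a multi-armed bandit problem, a player repeatedly chooses among arms with unknown reward distributions and must divide its effort between learning and earning. In the budgeted version each pull also has a random cost, and play ends when a budget is spent. The quality of an arm is then its ratio $\rho$ of expected reward to expected cost (Ding et al. 2013; Badanidiyuru, Kleinberg, and Slivkins 2013; Cayci, Eryilmaz, and Srikant 2020).

Another line of work lets the player draw new arms from an infinite reservoir (Berry et al. 1997; Wang, Audibert, and Munos 2009). Li and Xia (2017) combined the two models. They assume that $\rho$ has a finite maximum with tail exponent $\beta$. For $\beta\ge1$, their algorithm RCB-I has regret $B^{\beta/(1+\beta)}$ up to logarithmic factors.

Li and Xia also take all expected costs to be at least some $\lambda>0$, and regard this as no loss of generality. We call such a $\lambda$ a *cost floor*. Finitely many arms with positive expected costs always have a floor, but a reservoir need not. For example, Bernoulli costs with a Beta prior have none. Further search can then keep producing much better arms, and regret against the best arm is undefined. This raises our question: **without a cost floor, how much can a budget earn, and how much of that can be earned without knowing the reservoir?**

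The closest work falls into two groups. For bandits with unit costs, Chan and Hu (2018) obtain sharp regret constants for bounded rewards and known power-law tails. We borrow their idea of pricing an inspection by the first nonzero loss. Pilliat (2025) allows unknown and unbounded reservoirs, but studies the quality of a recommended arm, up to polylogarithmic factors, and leaves cumulative reward aside. Adapting to an unknown reservoir is known to be costly in terms of regret (de Heide et al. 2021).

The second group concerns noiseless search. With a known distribution and horizon, this is essentially Feynman's restaurant problem (Christian, Russek, and Griffiths 2026). Schlag and Zapechelnyuk (2021) study discounted search without a prior. They guarantee $1/2$ of the optimum for two-point distributions and $1/4$ in general. Their criterion must hold after every history, so their impossibility results do not apply to expected total reward. None of these works gives a constant fraction of the optimal reward for bandits with an unknown, unbounded reservoir.

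Our contributions are the following.

**Algorithm.** We propose *Screen, Halve and Commit* (SHC), which spends half of its budget on search (Section 3). A very good arm must be very cheap, so SHC screens new arms by cost alone and estimates ratios only on a shortlist. To first order, it does as well as if the first nonzero cost of an arm revealed its ratio. A variant, SHC-A, does not need to know the budget (Section 5).

**Theoretical analysis.** Theorem 1 describes the optimal reward. Theorems 2–4 give the largest fraction of it that can be guaranteed on unknown reservoirs. The parameter $q\in(0,1]$ is defined in Section 2.

| | positive costs | general costs |
|---|---|---|
| budget known | $1/2$ | $q/2$ |
| budget unknown | $1/4$ | $q/4$ |

Each entry is attained, and none can be improved.

## 2 Problem Formulation

An *arm* is a distribution $\nu$ of a reward–cost pair $(r,c)\in[0,1]^2$, with means $u^r$ and $u^c>0$ and ratio $\rho=u^r/u^c$. Reward and cost may be dependent. A *reservoir* $\pi$ is a distribution over arms. Arms $\nu_1,\nu_2,\dots$ are drawn independently from $\pi$, and given the arms, the outcomes of different pulls are independent.

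In round $t$ the player pulls an arm $I_t$, which is either a previously pulled arm or the next new one. In the second case we say that it *opens* the arm. It observes a reward $r(t)$ and a cost $c(t)$. With $C_t=\sum_{s\le t}c(s)$, the expected reward of a possibly randomized algorithm is

$$G_\pi(B)=\mathbb E\sum_{t\ge1}r(t)\mathbf 1\{C_t\le B\}.\tag{1}$$

The *optimal reward* $V_\pi(B)$ is the supremum of (1) over all algorithms, including those tailored to $\pi$ and $B$.

Call round $t$ *live* if $C_{t-1}\le B$. The live rounds cost at most $B+1$ in total. Given the arms, the past and $I_t$, the variables $r(t)$ and $\rho_{I_t}c(t)$ have the same mean. Hence

$$G_\pi(B)\le\mathbb E\sum_{t\text{ live}}\rho_{I_t}c(t).\tag{2}$$

For the same reason, spending a remaining budget $b$ on one arm earns at least $\rho(b-1)$ in expectation. In particular, if $\mathbb E\rho=\infty$ then $V_\pi(B)=\infty$ for $B>1$. We call $\pi$ *admissible* if $0<\mathbb E\rho<\infty$.

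Two numbers describe the price of inspecting a new arm. They are the mean cost of its first pull and the mean of its first nonzero cost:

$$\bar c=\mathbb E u^c,\qquad \kappa=\mathbb E\frac{u^c}{\nu(c>0)}.$$

We have $0<\bar c\le\kappa\le1$, and we put $q=\bar c/\kappa$. Thus $q=1$ when costs are almost surely positive, and $q=\bar c$ for Bernoulli costs.

Let $M_k=\max_{i\le k}\rho_i$, with $M_0=0$. For real $s>0$ define

$$m(s)=\int_0^\infty\bigl(1-\mathbb P\{\rho\le x\}^s\bigr)\,dx,\tag{3}$$

so that $m(k)=\mathbb EM_k$. For i.i.d. copies $X_i$ of a nonnegative integrable variable $X$, define the value of noiseless search by

$$w_n(X)=\sup_{\tau\le n}\mathbb E\Bigl[(n-\tau)\max_{i\le\tau}X_i\Bigr],\tag{4}$$

where $\tau$ ranges over stopping times. We write $w(s)=w_{\lfloor s\rfloor}(\rho)$. Appendix A collects elementary facts about $m$ and $w$. In all asymptotic statements the reservoir is fixed.

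## 3 Algorithms

We measure sample sizes in cost rather than in pulls. A *trial of length* $L\ge1$ pulls one arm until the cost of these pulls is at least $L$. It returns the estimate $\hat\rho$, the total reward of these pulls divided by their total cost.

**Algorithm for a finite set of arms.** We use median elimination (Even-Dar, Mannor, and Mansour 2006), with trials in place of fixed numbers of pulls.

> **Algorithm 1: HALVE$(S,L)$**
>
> 1. For $j=0,1,\dots$, while $|S|>1$: run a trial of length $(3/2)^jL$ on each arm of $S$, and keep the $\lceil|S|/2\rceil$ arms with the largest estimates.
> 2. Return the remaining arm.

**Algorithm for a reservoir.** Running HALVE on every opened arm would raise the price of inspection far above $\kappa$. Since $u^c\le1/\rho$, we can first discard arms that look expensive. The cutoff must be strict enough to reject nearly all arms and lenient enough to keep the best one. The best ratio may grow arbitrarily slowly with the number of arms, so we set the cutoff from a small pilot sample.

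> **Algorithm 2: SELECT$(b)$, for $b\ge1$**
>
> 1. *Pilot.* Open $\lceil b^{1/3}\rceil$ arms and let $i_0$ be the output of HALVE on them with $L=b^{1/3}$. Run a trial of length $b^{1/3}$ on $i_0$ and set $h=\sqrt{1+\hat\rho}$.
> 2. *Screening.* Set $S=\emptyset$ and $z=0$. While $z+16\sqrt{b|S|}<b$:
>    - open an arm and pull it until its first nonzero cost $c$, say at pull $T$;
>    - add $c$ to $z$, and add the arm to $S$ if its *score* $Z=T/c$ exceeds $h$.
> 3. If $S=\emptyset$, return $i_0$. Otherwise let $i_1=\mathrm{HALVE}(S,\sqrt{b/|S|})$ and return $\mathrm{HALVE}(\{i_0,i_1\},b^{1/3})$.

The loop gives $|S|\le\lceil b/256\rceil\le b$, so all trial lengths are at least $1$.

> **Algorithm 3: SHC**
>
> 1. *Input:* the budget $B$.
> 2. Run SELECT$(B/2)$.
> 3. Pull the returned arm until the budget is spent.

## 4 Theoretical Analysis

We first describe the optimal reward. We then prove the guarantee for SHC, show that no algorithm has a better one, and discuss the results.

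### 4.1 The Optimal Reward

**Theorem 1.** *For every admissible reservoir,*

$$(1-o(1))\,\kappa\,w(B/\kappa)\le V_\pi(B)\le(1+o(1))\,\bar c\,w(B/\bar c).\tag{5}$$

*In particular $V_\pi(B)=\Theta(B\,m(B))$, and $V_\pi(B)\sim\bar c\,w(B/\bar c)$ if $q=1$. If $q=1$ and $\mathbb P\{\rho>x\}\sim ax^{-\alpha}$ with $a>0$ and $\alpha>1$, then*

$$V_\pi(B)\sim\theta_\alpha\Bigl(\frac a{\bar c}\Bigr)^{1/\alpha}B^{1+1/\alpha},\qquad \theta_\alpha=\frac{\alpha^2}{\alpha^2-1}\int_0^\infty\frac{xe^{-x}\,dx}{(x+\alpha-1)^{1/\alpha}}.\tag{6}$$

The proof is in Appendix B. The other theorems use only the upper bound in (5), whose proof does not depend on the rest of this section. By Fact A.2(ii) and the concavity of $m$, it implies

$$V_\pi(B)\le(1+o(1))\int_0^Bm(x/\bar c)\,dx\le(1+o(1))\,B\,m\Bigl(\frac B{2\bar c}\Bigr).\tag{7}$$

### 4.2 Guarantee of SHC

**Theorem 2.** *For every admissible reservoir, SHC satisfies*

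$$\liminf_{B\to\infty}\frac{G_\pi(B)}{V_\pi(B)}\ge\frac q2 .$$

We call $\phi=\log(1+\rho)$ the *level* of an arm and write $H(y)=\mathbb P\{\phi\le y\}$. The proof treats HALVE, SELECT and SHC in turn.

**(S1): Analysis of HALVE.**

**Lemma 1.** *HALVE$(S,L)$ costs at most $16|S|L$. For any fixed arms and any $\eta\in(0,1]$, the probability that its output has level below $\max_{i\in S}\phi_i-\eta$ is at most $c_0/(\eta^2L)$, where $c_0=6\cdot10^4$.*

*Proof.* Suppose a trial of length $L$ makes $T$ pulls, with total reward $R$ and total cost $C\in[L,2L]$. Since $(r-\rho c)^2\le r+\rho^2c$, Wald's identities give

$$\mathbb E(R-\rho C)^2\le(u^r+\rho^2u^c)\,\mathbb ET=(\rho+\rho^2)\,\mathbb EC.$$

Therefore

$$\mathbb E(\hat\rho-\rho)^2\le2(1+\rho)^2/L.\tag{8}$$

For $\delta\le1$, the inequality $|\log(1+\hat\rho)-\phi|>\delta$ implies $|\hat\rho-\rho|>\delta(1+\rho)/2$. It thus has probability at most $8/(\delta^2L)$.

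In stage $j$, call an estimate wrong if it misses the level by more than $\delta_j=0.9^j\eta/20$. This has probability at most $p_j=3200\cdot1.215^{-j}/(\eta^2L)$. By Markov's inequality, with probability at least $1-3p_j$ the current best arm is estimated correctly and fewer than half of the estimates are wrong. In that case either the best arm survives, or some correctly estimated survivor has at least as large an estimate. So the best level drops by at most $2\delta_j$. Finally, $\sum_j2\delta_j=\eta$ and $\sum_j3p_j\le c_0/(\eta^2L)$.

Stage $j$ has at most $2^{1-j}|S|$ arms, each costing at most $2(3/2)^jL$. Summing over $j$ gives the cost bound. ∎

At the end of screening, $z+16\sqrt{b|S|}\le b+1+16\sqrt b$. Hence SELECT$(b)$ always costs at most $b+O(b^{2/3})$, with an absolute constant.

**(S2): Analysis of SELECT.** The mean of $M_k$ may be dominated by very rare arms, so a high-probability guarantee would not suffice. We compare tails multiplicatively, at all levels simultaneously.

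**Lemma 2.** *Fix a reservoir and $\epsilon\in(0,1)$. For all sufficiently large $b$, the output of SELECT$(b)$ satisfies*

$$\mathbb P\{\phi_{\rm out}>y-\epsilon\}\ge(1-\epsilon)\bigl(1-H(y)^{b/\kappa}\bigr)\quad\text{for all }y\in\mathbb R.\tag{9}$$

*Proof.* Suppose first that $\phi$ has a finite essential supremum $\phi^*$. By Lemma 1, $\phi_{i_0}$ and hence $\phi_{\rm out}$ tend to $\phi^*$ in probability. The right side of (9) vanishes for $y\ge\phi^*$, so (9) follows.

Now let $\phi$ be unbounded. For a fixed arm and a fixed $h$,

$$\mathbb P\{Z\le h\mid\nu\}=\sum_{t\ge1}\nu(c=0)^{t-1}\nu(hc\ge t)\le hu^c\le h/\rho.\tag{10}$$

Put $\eta=\epsilon/8$. Choose $\zeta>0$ with $16\sqrt\zeta<\eta/2$ and $c_0\sqrt\zeta\le\eta^3$. Since $Z$ is finite almost surely, we can then choose $h_0\ge4/\eta$ such that a new arm satisfies

$$\mathbb P\{1+\rho>h_0^2/2\}\le\eta/4,\qquad\mathbb P\{Z>h_0\}\le\zeta\kappa/12.$$

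By Lemma 1 and (8), $\rho_{i_0}\to\infty$ and $h^2/(1+\rho_{i_0})\to1$ in probability. So for large $b$, with probability at least $1-\eta$ the pilot gives $h\ge h_0$ and $1+\rho_{i_0}\ge h^2/2$. Condition on such a pilot. For large $b$, the last call of HALVE loses more than $\eta$ in level with probability at most $\eta$.

If $e^y\le h^2/2$, then $\phi_{i_0}\ge y$, and so $\phi_{\rm out}>y-\epsilon$ with probability at least $1-\eta$.

Suppose that $e^y>h^2/2$. Generate the screening outcomes of an infinite sequence of new arms in advance, and let $\iota$ be the position of the first arm with level above $y$. Set $n=\lfloor(1-\eta)b/\kappa\rfloor$ and $n'=\lfloor3b/\kappa\rfloor$, and condition on $\iota=i\le n$. The arms remain independent. Those after $i$ have law $\pi$, and those before $i$ have law $\pi$ conditioned on an event of probability at least $1-\eta/4$.

By Hoeffding's inequality, the following hold together with probability at least $1-\eta$ for large $b$, uniformly in $h$, $y$ and $i$.

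- (a) Screening the first $i-1$ arms costs at most $(1-\eta/2)b$. The mean of this cost is at most $(1-3\eta/4)b$.
- (b) Screening arms $n+1,\dots,n'$ costs more than $b$. The mean is at least $2b-1$.
- (c) At most $\zeta b$ of the first $n'$ scores exceed $h$. The mean is at most $1+\zeta b/2$.

By (a) and (c), the loop reaches arm $i$. By (b) and (c), it ends with $|S|\le\zeta b$. Arm $i$ has ratio above $h^2/2-1\ge h^2/4$, so by (10) it fails the screening with probability at most $4/h\le\eta$. When $0<|S|\le\zeta b$, HALVE is run on $S$ with $L\ge\zeta^{-1/2}$, and it loses more than $\eta$ in level with probability at most $\eta$. Thus $\phi_{\rm out}>y-2\eta$ with conditional probability at least $1-4\eta$.

By Fact A.1, for large $b$,

$$\mathbb P\{\iota\le n\}=1-H(y)^n\ge(1-2\eta)\bigl(1-H(y)^{b/\kappa}\bigr).$$

Since $(1-\eta)(1-4\eta)(1-2\eta)\ge1-\epsilon$, the lemma follows. ∎

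**(S3): Bound the reward of SHC.** Multiplying (9) by $e^y$ and integrating over $\mathbb R$ gives

$$e^\epsilon\,\mathbb E(1+\rho_{\rm out})\ge(1-\epsilon)\bigl(1+m(b/\kappa)\bigr).$$

Since $\epsilon$ is arbitrary and $m(b/\kappa)\ge\mathbb E\rho>0$,

$$\mathbb E\rho_{\rm out}\ge(1-o(1))\,m(b/\kappa).\tag{11}$$

SHC has at least $B/2-O(B^{2/3})$ left for its last step. By (11) and Fact A.1,

$$G_\pi(B)\ge(1-o(1))\frac B2\,m\Bigl(\frac B{2\kappa}\Bigr)\ge(1-o(1))\frac{qB}2\,m\Bigl(\frac B{2\bar c}\Bigr).$$

Comparing with (7) proves Theorem 2. ∎

### 4.3 Matching Bound for Any Algorithm

**Theorem 3.** *Fix $q\in(0,1]$ and an algorithm that is given $B$ but not $\pi$.*

*(a) For every $\delta>0$, some admissible reservoir with parameter $q$ has*

$$\liminf_{B\to\infty}G_\pi(B)/V_\pi(B)\le q/2+\delta.$$

*(b) Suppose the algorithm earns $\rho^*B-o(B)$ on every finitely supported reservoir, where $\rho^*$ is the largest ratio in the support. Then some admissible reservoir with parameter $q$ has $\liminf_{B\to\infty}G_\pi(B)/V_\pi(B)=0$.*

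We add rare and very cheap arms to a reservoir several times in succession. To beat $q/2$ after an addition, the algorithm must reduce its expected spending on search by a definite amount. This spending is nonnegative, so it cannot be reduced every time.

**(S1): A family of reservoirs.** Fix $\epsilon\in(0,1/10)$, an integer $\ell\ge1/\epsilon$, and distinct numbers $r_1,\dots,r_\ell\in[1-\epsilon,1]$. For $u\in\{1,\frac12,\frac14,\dots\}$, the arm $(j,u)$ always pays $r_j$. It costs $u$ with probability $q$ and $0$ otherwise, so its ratio is $r_j/(qu)$. We call $j$ its *label*, and call the arm *ordinary* if $u=1$. The first pull shows the label. The value $u$ is seen only at the first nonzero cost, when we say that the arm is *revealed*.

Let $\mathcal X$ be the set of reservoirs on these arms for which the label is uniform, $\mathbb P\{u\ne1\mid j\}\le\epsilon$ for each $j$, and $\mathbb E[1/u]<\infty$. All are admissible with parameter $q$, because $\bar c=q\,\mathbb Eu$ and $\kappa=\mathbb Eu$. The set $\mathcal X$ is complete under the metric

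$$d(\pi,\pi')=\sum_{j,u}u^{-1}\,|\pi(j,u)-\pi'(j,u)|.$$

The finitely supported reservoirs with $0<\mathbb P\{u\neq1\mid j\}<\epsilon$ for each $j$ form a dense subset $\mathcal X_0$.

Appendix C shows that $G_\pi(B)$ is continuous on $\mathcal X$ for each algorithm and each $B$. So $V_\pi(B)$ is lower semicontinuous, and the sets

$$U(\gamma,n)=\{\pi\in\mathcal X:\ G_\pi(B)<\gamma V_\pi(B)\text{ for some }B\ge n\}$$

are open. By Baire's theorem, countably many of them have a common point if each is dense.

**(S2): Add one kind of cheap arm.** Let $\pi\in\mathcal X_0$, and let $u_\pi$ be the smallest $u$ in its support. Take a label $J$, a power of two $N\ge2$ and a small $s>0$, and put $v=u_\pi/N$. Form $\pi'\in\mathcal X_0$ by turning each ordinary arm of label $J$ into $(J,v)$, independently with probability $s$. We call the new arms *bargains*. Write $\bar B=B+1$.

*(S2-1): Bound the optimal reward.* If $s\bar B\le\epsilon$ and $B$ is large in terms of $\epsilon$, then

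$$qv\,V_{\pi'}(B)\ge\frac{(1-\epsilon)^4}{2(q+\epsilon)}\cdot\frac{s\bar B^2}\ell.\tag{12}$$

To see this, pull each new arm once, and continue until it is revealed only if its label is $J$. Spend all the remaining budget on the first bargain found.

Bargains have probability $p\in[(1-\epsilon)s/\ell,\ s/\ell]$ and ratio at least $(1-\epsilon)/(qv)$. Given that an arm is not a bargain, its inspection has mean cost at most $q+1/\ell\le q+\epsilon$. By Jensen's inequality,

$$qv\,V_{\pi'}(B)\ge(1-\epsilon)\sum_{k\ge0}p(1-p)^k\bigl(B-2-k(q+\epsilon)\bigr)_+.$$

In the nonzero terms $pk\le sB\le\epsilon$, so $(1-p)^k\ge1-\epsilon$. Also

$$\sum_{k\ge0}\bigl(B-2-k(q+\epsilon)\bigr)_+\ge\frac{(B-2)^2}{2(q+\epsilon)}.$$

This proves (12) once $(B-2)^2\ge(1-\epsilon)\bar B^2$.

*(S2-2): Bound the reward of the given algorithm.* A *search round* is a round that reveals an ordinary arm. It costs exactly $1$. Let $K_t^j$ count the search rounds of label $j$ among the first $t$ rounds. Let $\tilde c(t)=0$ in search rounds and $\tilde c(t)=c(t)$ otherwise. Define

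$$\Phi_\pi=\mathbb E_\pi\sum_{t\text{ live}}\tilde c(t),\qquad Q_\pi^j=\mathbb E_\pi\sum_{t\text{ live}}\tilde c(t)K^j_t,\qquad Q_\pi=\sum_jQ^j_\pi.$$

These are functions of $B$, and $0\le\Phi_\pi\le\bar B$. We claim that

$$qv\,G_{\pi'}(B)\le\bar B/N+(\Phi_{\pi'}-\Phi_\pi)+sQ^J_\pi.\tag{13}$$

Bargains have ratio at most $1/(qv)$, and other arms have ratio at most $1/(qvN)$. By (2), it suffices to bound the expected cost paid for bargains in live rounds by the last two terms of (13).

Let $\mathcal N_t$ be the event that no bargain is revealed in the first $t$ rounds. Labels and patterns of zero costs have the same law under $\pi$ and $\pi'$. So the probability under $\pi'$ of a history in $\mathcal N_t$ is $(1-s)^{K^J_t}$ times its probability under $\pi$. Nothing has been paid for a bargain on $\mathcal N_t$. Hence the expected cost in question is at most

$$\mathbb E_{\pi'}\sum_{t\text{ live}}\tilde c(t)(1-\mathbf 1_{\mathcal N_t})=\Phi_{\pi'}-\mathbb E_\pi\sum_{t\text{ live}}\tilde c(t)(1-s)^{K^J_t}\le\Phi_{\pi'}-\Phi_\pi+sQ^J_\pi.$$

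**(S3): Repeat the addition.** The next lemma allows an average over budgets, which Section 5 needs.

**Lemma 3.** *Let $\Lambda\ge1$ and $\omega>0$. Suppose that for every large $x$ there is a distribution $\mu$ of $\bar B$ on $[x,\Lambda x]$ with $\int Q_\pi\bar B^{-2}d\mu\le\omega$ for all $\pi\in\mathcal X_0$. Then some $\pi\in\mathcal X$ satisfies*

$$\liminf_{B\to\infty}\frac{G_\pi(B)}{V_\pi(B)}\le\gamma:=\frac{2(q+\epsilon)(\omega+3\epsilon)}{(1-\epsilon)^4}.$$

*Proof.* Fix $\pi_0\in\mathcal X_0$ and a power of two $N\ge\Lambda\ell/\epsilon^2$. For large $x$ put $s=\epsilon/(\Lambda x)$, so that $1/(Nx)\le\epsilon s/\ell$.

For $i=1,\dots,N$, obtain $\pi_i$ from $\pi_{i-1}$ by (S2), using a label $J$ with $\int Q^J_{\pi_{i-1}}\bar B^{-2}d\mu\le\omega/\ell$. The new cost values $v_i=u_{\pi_0}N^{-i}$ do not depend on $x$. Hence $d(\pi_i,\pi_0)\le2Ns/v_N\to0$ as $x\to\infty$, and every $\pi_i$ lies in $\mathcal X_0$ for large $x$.

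The numbers $\int\Phi_{\pi_i}\bar B^{-2}d\mu$ lie in $[0,1/x]$. So at some step $i$ they increase by at most $1/(Nx)$. For this step, (13) gives

$$qv_i\int G_{\pi_i}(B)\bar B^{-2}d\mu\le\frac2{Nx}+\frac{s\omega}\ell\le\frac s\ell(\omega+2\epsilon).$$

By (12), $G_{\pi_i}(B)<\gamma V_{\pi_i}(B)$ for some $B\ge x-1$. Thus $U(\gamma,n)$ is dense for every $n$, and Baire's theorem applies. ∎

**(S4): Conclude.** Let $K$ be the number of live search rounds. The other live rounds cost at most $\bar B-K$, so

$$Q_\pi\le\mathbb E_\pi[K(\bar B-K)]\le\bar B^2/4.$$

Lemma 3 with $\Lambda=1$, $\omega=1/4$ and $\epsilon$ small proves (a).

For (b), let $\pi\in\mathcal X_0$, so that $\rho^*>1/q$. By (2),

$$G_\pi(B)\le\rho^*\bar B-(\rho^*-1/q)\,\mathbb E_\pi K.$$

The hypothesis therefore forces $\mathbb E_\pi K=o(B)$.

Apply (S2) once, with $s=\epsilon/\bar B$ and any label. By the change of measure in (S2-2), a bargain is revealed in a live round with probability at most $s\,\mathbb E_\pi K$. Hence

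$$qv\,G_{\pi'}(B)\le\bar B/N+s\bar B\,\mathbb E_\pi K=s\bar B^2\Bigl(\frac1{\epsilon N}+o(1)\Bigr).$$

Compare this with (12), first fixing a large $N$ and then letting $B\to\infty$, so that $\pi'\to\pi$. It follows that $U(1/n,n)$ is dense for every $n$. A common point of these sets proves (b). ∎

### 4.4 Discussions

1. By Theorem 1, the optimal reward is super-linear exactly when $\rho$ is unbounded. For example, take Bernoulli arms with $u^r$ uniform and an independent $u^c$ with $\mathbb P\{u^c\le x\}=x^\alpha$. Then $V_\pi(B)=\Theta(B^{1+1/\alpha})$ for $\alpha>1$. For uniform $u^c$, the optimal reward is infinite.

2. By (2), an algorithm that opens at most $k$ arms earns at most $(B+1)m(k)$. In the example with $\alpha>1$, this is a vanishing fraction of the optimum whenever $k=o(B)$. This applies to RCB-I, and to any method that loses a logarithmic factor in the number of arms it inspects.

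3. When a floor exists, SHC may have linear regret. Theorem 3(b) shows that every algorithm with a positive guarantee has this drawback.

4. For $q=1$ the arms in Section 4.3 are deterministic. So the loss of one half already occurs in noiseless search, and Theorem 2 shows that noise adds nothing to the worst case. The product $t(1-t)$ behind the even split also appears in duration versions of the secretary problem (Ferguson, Hardwick, and Tamaki 1992).

## 5 Extension to Any Budgets

An *any-budget* algorithm is given neither $\pi$ nor $B$. SHC-A alternates between search and exploitation, giving them equal shares of each phase.

> **Algorithm 4: SHC-A**
>
> For phases $j=1,2,\dots$, until the budget is spent:
>
> 1. Let $e_j=\mathrm{SELECT}(j^2)$, run on new arms.
> 2. Let $f_j=\mathrm{HALVE}(\{e_1,\dots,e_j\},\sqrt j)$.
> 3. Run a trial of length $j^2$ on $f_j$.

**Theorem 4.** *For every admissible reservoir, SHC-A satisfies*

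$$\liminf_{B\to\infty}\frac{G_\pi(B)}{V_\pi(B)}\ge\frac q4.$$

*Conversely, for every any-budget algorithm, every $q\in(0,1]$ and every $\delta>0$, some admissible reservoir with parameter $q$ makes this lower limit at most $q/4+\delta$.*

**(S1): Guarantee of SHC-A.** Put $b_j=\sum_{i\le j}i^2$. Phase $j$ costs at most $2j^2+O(j^{3/2})$. So there is a deterministic $n=n(B)$, with $b_n\sim B/2$, such that the first $n$ phases end within the budget.

The arms $e_i$ are independent. For $p_i\in[0,1]$ we have

$$1-\prod_i\bigl(1-(1-\epsilon)p_i\bigr)\ge(1-\epsilon)\Bigl(1-\prod_i(1-p_i)\Bigr),$$

as one sees by cancelling each of several independent successes with probability $\epsilon$. Choose $k$ so that (9) holds in all phases after phase $k$. Then for $j>k$ and all $y$,

$$\mathbb P\Bigl\{\max_{i\le j}\phi_{e_i}>y-\epsilon\Bigr\}\ge(1-\epsilon)\bigl(1-H(y)^{(b_j-b_k)/\kappa}\bigr).$$

Integrating as for (11), and applying Lemma 1 with $L=\sqrt j$, gives $\mathbb E\rho_{f_j}\ge(1-o(1))\,m(b_j/\kappa)$ as $j\to\infty$. The last trial of phase $j$ earns at least $j^2\,\mathbb E\rho_{f_j}$ in expectation. Therefore

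$$G_\pi(B)\ge(1-o(1))\sum_{j\le n}j^2m(b_j/\kappa)\ge(1-o(1))\int_0^{b_n}m(x/\kappa)\,dx.$$

By a change of variable and Fact A.1, the last integral is at least $q(b_n/B)^2\int_0^Bm(x/\bar c)\,dx$. Now (7) gives the guarantee $q/4$.

**(S2): Matching bound.** Run an any-budget algorithm forever on $\pi\in\mathcal X_0$. Let round $t$ occupy the interval $(C_{t-1},C_t]$, and let $W(y)$ be the length of the part of $[0,y]$ occupied by search rounds. The function $W$ is Lipschitz and does not depend on $B$. During a round $t$ that is not a search round, $W$ equals $\sum_jK^j_t$. Hence $Q_\pi\le\mathbb E_\pi P(\bar B)$, where

$$P(y)=\int_0^yW(z)\bigl(1-W'(z)\bigr)\,dz\le W(y)\bigl(y-W(y)\bigr)\le y^2/4.$$

Put $\sigma(y)=W(y)/y\in[0,1]$. Almost everywhere,

$$\frac{P'(y)}{y^2}=\frac{\sigma(1-\sigma)}y-\sigma\sigma'.$$

Integration by parts gives, on every path,

$$\int_x^{\Lambda x}\frac{P(y)}{y^3}\,dy\le\frac{P(x)}{2x^2}+\frac12\int_x^{\Lambda x}\Bigl(\frac{\sigma(1-\sigma)}y-\sigma\sigma'\Bigr)dy\le\frac{\log\Lambda+3}8.$$

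So Lemma 3 applies with $\mu(dy)=dy/(y\log\Lambda)$ and $\omega=\frac18+\frac3{8\log\Lambda}$. Taking $\Lambda$ large and $\epsilon$ small completes the proof. ∎

## 6 Conclusion and Future Work

Without a cost floor, the optimal reward has the order of $B$ times the expected best ratio among $B$ arms. On unknown reservoirs, exactly a fraction $q/2$ of it can be guaranteed, and exactly $q/4$ if the budget is unknown as well.

Three questions remain open.

1. Our $o(1)$ terms depend on the reservoir, and we give no rates.
2. When $q<1$, Theorem 1 determines the optimal reward only up to a constant factor.
3. We have not determined the best fraction when the reservoir is known and only the budget is unknown.

## Notations

| Notation | Meaning |
|---|---|
| $\rho,\ \phi$ | ratio of an arm, and its level $\log(1+\rho)$ |
| $H$ | distribution function of the level |
| $\bar c,\ \kappa,\ q$ | mean first cost, mean first nonzero cost, and $\bar c/\kappa$ |
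| $G_\pi(B),\ V_\pi(B)$ | expected reward of an algorithm, and the optimal reward |
| $M_k,\ m(k)$ | best ratio among $k$ arms, and its mean |
| $w(n)$ | value of noiseless search with horizon $n$ |
| $C_t,\ \bar B$ | cost of the first $t$ rounds, and $B+1$ |

## References

- Badanidiyuru, A.; Kleinberg, R.; and Slivkins, A. 2013. Bandits with knapsacks. In *FOCS*.
- Berry, D. A.; Chen, R. W.; Zame, A.; Heath, D. C.; and Shepp, L. A. 1997. Bandit problems with infinitely many arms. *Annals of Statistics* 25.
- Cayci, S.; Eryilmaz, A.; and Srikant, R. 2020. Budget-constrained bandits over general cost and reward distributions. arXiv:2003.00365.
- Chan, H. P., and Hu, S. 2018. Infinite arms bandit: Optimality via confidence bounds. arXiv:1805.11793.
- Chow, Y. S.; Robbins, H.; and Siegmund, D. 1971. *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin.
- Christian, B.; Russek, E. M.; and Griffiths, T. L. 2026. Resolving Feynman's restaurant problem reveals optimal solutions and human strategies. *PNAS*.
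- de Heide, R.; Cheshire, J.; Ménard, P.; and Carpentier, A. 2021. Bandits with many optimal arms. In *NeurIPS*.
- Ding, W.; Qin, T.; Zhang, X.-D.; and Liu, T.-Y. 2013. Multi-armed bandit with budget constraint and variable costs. In *AAAI*.
- Even-Dar, E.; Mannor, S.; and Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.
- Ferguson, T. S.; Hardwick, J. P.; and Tamaki, M. 1992. Maximizing the duration of owning a relatively best object. *Contemporary Mathematics* 125.
- Li, H., and Xia, Y. 2017. Infinitely many-armed bandits with budget constraints. In *AAAI*.
- Pilliat, E. 2025. Adaptive algorithms for infinitely many-armed bandits: A unified framework. arXiv:2510.27319.
- Schlag, K. H., and Zapechelnyuk, A. 2021. Robust sequential search. *Theoretical Economics* 16. arXiv:2008.00502.
- Wang, Y.; Audibert, J.-Y.; and Munos, R. 2009. Algorithms for infinitely many-armed bandits. In *NIPS*.

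# Appendix

## A Preparation

**Fact A.1.** *For $x\in[0,1]$ and $t\in(0,1]$, we have $1-x^t\ge t(1-x)$. The function $m$ is nondecreasing and concave, satisfies $m(ts)\ge t\,m(s)$, and tends to the essential supremum of $\rho$.*

These statements follow from (3), the concavity of $t\mapsto1-x^t$, and monotone convergence.

**Fact A.2.** *Let $\psi(x)=\mathbb E(\rho-x)_+$, and let $n\ge2$ and $d\ge0$ be integers.*

*(i) We have*

$$w(n)=\sum_{k=0}^{n-1}\mathbb E\bigl(M_k-(n-k-1)\psi(M_k)\bigr)_+.$$

*The supremum (4) is unchanged if stopping times may use a larger filtration $(\mathcal F_k)$, provided $X_{k+1}$ is independent of $\mathcal F_k$.*

*(ii) $n\,m(n)/5\le w(n)\le\int_0^nm(s)\,ds$.*

*(iii) $w(n)\le w(n+d)\le w(n)+d\,m(n+d)$. Hence $w(n')\sim w(n)$ whenever $n'\sim n\to\infty$.*

*(iv) For any coupling of nonnegative integrable $X$ and $Y$, $w_n(X)\le w_n(Y)+n^2\,\mathbb E(X-Y)_+$.*

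*Proof.* Part (i) is an instance of the monotone case of optimal stopping (Chow, Robbins, and Siegmund 1971). In any such filtration, the increment of $(n-k)M_k$ from $k$ to $k+1$ has conditional mean

$$D_k=(n-k-1)\psi(M_k)-M_k.$$

This is nonincreasing in $k\le n-1$. So it is optimal to stop when $D_k\le0$, and the value is $\sum_k\mathbb E(D_k)_+$. Taking $\tau=n$ shows that $\sum_k\mathbb ED_k=0$, which gives the formula. The same argument applies to any $X$.

For (ii), take $\tau=\lfloor n/2\rfloor$ for the lower bound, and use (i) for the upper bound. For (iii), replace $\tau$ by $\tau\wedge n$, and then use (ii). For (iv), apply the optimal rule for $X$ to $Y$ in the joint filtration. ∎

## B Proof of Theorem 1

**(S1): Upper bound.** If $\rho$ has a finite essential supremum $\rho^*$, then $V_\pi(B)\le(B+1)\rho^*$ by (2). Taking $\tau=\lceil\sqrt n\rceil$ shows that $w(n)\sim n\rho^*$, which settles this case. Assume now that $\rho$ is unbounded, so that $w(n)/n\to\infty$.

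Generate the whole outcome sequence of each arm in advance. Let $\mathcal F_k$ be generated by the algorithm's random seed and by the first $k$ arms with their outcome sequences. Let $\xi_i$ be the first cost of arm $i$, and put $A_k=\sum_{i\le k}\xi_i$.

Let $\tau$ be the number of arms opened in live rounds. The event $\{\tau\ge i\}$ belongs to $\mathcal F_{i-1}$ and implies $A_{i-1}\le B$. So $\tau$ is a stopping time. Separating first pulls from the other pulls in (2) gives

$$G_\pi(B)\le\mathbb E\sum_{i\le\tau}\rho_i\xi_i+\mathbb E\bigl[(B+1-A_\tau)M_\tau\bigr].\tag{14}$$

By Wald's identity, the first term is at most $\mathbb E\tau\le(B+1)/\bar c$, which is $o(w(B/\bar c))$.

Put $n=\lceil2B/\bar c\rceil$ and $n_1=\lceil(B+1+B^{2/3})/\bar c\rceil$. Let $\mathcal G$ be the event that $A_k\ge\bar ck-B^{2/3}$ for all $k\le n$. For large $B$, on $\mathcal G$ we have $\tau\le n$ and

$$0\le B+1-A_\tau\le\bar c(n_1-\tau).$$

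By Fact A.2, the contribution of $\mathcal G$ to the second term of (14) is at most $\bar c\,w(n_1)\sim\bar c\,w(B/\bar c)$.

The contribution of $\mathcal G^c$ is at most

$$(B+1)\Bigl(\sum_{i\le n}\mathbb E[\rho_i\mathbf 1_{\mathcal G^c}]+\mathbb E\rho\sum_{i>n}\mathbb P\{A_{i-1}\le B\}\Bigr).$$

Replacing $\xi_i$ by an independent copy changes each $A_k$ by at most $1$. Hoeffding's inequality therefore gives

$$\mathbb P\{\mathcal G^c\mid\nu_i\}\le n\,e^{-2(B^{2/3}-1)^2/n}.$$

It also gives $\mathbb P\{A_{i-1}\le B\}\le e^{-(i-1)\bar c^2/2}$ for $i>n$. So the contribution of $\mathcal G^c$ is $o(1)$. All these bounds are uniform over algorithms.

**(S2): Lower bound.** Fix an integer $N\ge6$, and put $b=B/(N+1)$ and $k=\lfloor b/\kappa\rfloor$. Run SELECT$(b)$ repeatedly on new arms. Let $Y_j$ be the ratio of the $j$-th output, and let $\hat Y_j$ be its estimate from a further trial of length $\sqrt b$. For large $B$, at least $(N-j)b+1$ of the budget remains after $j\le N$ repetitions.

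The pairs $(Y_j,\hat Y_j)$ are i.i.d. We have $\mathbb EY<\infty$, because $b\,\mathbb EY\le V_\pi(B)<\infty$ by (S1). By (8) and (11), $\mathbb E|\hat Y-Y|=o(\mathbb EY)$.

Stop by the optimal rule for $w_N(\hat Y)$, and spend the rest of the budget on the output with the largest estimate. By Fact A.2(iv) and $w_N(Y)\ge\mathbb EY$,

$$V_\pi(B)\ge b\bigl(w_N(\hat Y)-N^2\,\mathbb E|\hat Y-Y|\bigr)\ge(1-o(1))\,b\,w_N(Y).$$

Let $X$ have the law of $M_k$. For any $\epsilon\in(0,1)$ and large $b$, Lemma 2 gives

$$\mathbb P\{1+Y>z\}\ge(1-\epsilon)\,\mathbb P\{1+X>e^\epsilon z\}\quad\text{for all }z>0.$$

Under the quantile coupling it follows that

$$\mathbb E(X-Y)_+=\int_0^\infty\bigl(\mathbb P\{1+X>z\}-\mathbb P\{1+Y>z\}\bigr)_+dz\le2\epsilon(1+\mathbb EX).$$

Since $w_N(X)\ge\mathbb EX\ge\mathbb E\rho$, Fact A.2(iv) yields $w_N(Y)\ge(1-o(1))\,w_N(X)$.

Round an optimal stopping time for $w(Nk)$ up to a multiple of $k$. This gives a stopping rule for the maxima of blocks of $k$ arms, so

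$$k\,w_N(X)\ge w(Nk)-k\,m(Nk)\ge(1-5/N)\,w(Nk).$$

By Fact A.2(ii) and (iii), $w(Nk)\ge(1-5/N)\,w(B/\kappa)$ for large $B$. Since $b\ge\kappa k$,

$$V_\pi(B)\ge(1-o(1))(1-5/N)^2\,\kappa\,w(B/\kappa).$$

As $N$ is arbitrary, (5) follows. The order $\Theta(B\,m(B))$ then follows from Facts A.1 and A.2(ii).

**(S3): Power-law tails.** Put $g=1/\alpha$. The tail assumption gives $\psi(x)\sim ax^{1-\alpha}/(\alpha-1)$. For $s\in(0,1)$, the variable $M_{\lfloor sn\rfloor}/(an)^g$ converges in law to $(s/\chi)^g$, where $\chi$ is standard exponential.

A union bound gives $\mathbb P\{M_n>x(an)^g\}=O(x^{-\alpha})$ uniformly in $n$. So the variables $M_n/(an)^g$ are uniformly integrable. They dominate the rescaled terms in Fact A.2(i), and therefore

$$\frac{w(n)}{n(an)^g}\to\int_0^\infty\!\!\int_0^1f(s,x)_+\,e^{-x}\,ds\,dx,\qquad f(s,x)=\Bigl(\frac sx\Bigr)^g-\frac{1-s}{\alpha-1}\Bigl(\frac xs\Bigr)^{1-g}.$$

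The same integral with $f$ in place of $f_+$ equals

$$\frac{\Gamma(1-g)}{1+g}-\frac{\Gamma(2-g)}{1-g^2}=0.$$

We may therefore integrate $(-f)_+$ instead. It is supported on $s<x/(x+\alpha-1)$, and its integral over $s$ is $x(x+\alpha-1)^{-g}/(1-g^2)$. The limit is thus $\theta_\alpha$, which proves (6). ∎

## C Continuity of the Expected Reward

Fix $B$ and an algorithm. Let $g_i(\nu_1,\dots,\nu_i)$ be the conditional expected reward counted in (1) from rounds at whose end exactly $i$ arms have been opened. This function does not depend on $\pi$, and $G_\pi(B)=\sum_i\mathbb E_\pi g_i$. With $A_k$ as in Appendix B, the argument for (2) gives

$$0\le g_i\le\bar B\,(\rho_1+\dots+\rho_i)\,\mathbb P\{A_{i-1}\le B\mid\nu_1,\dots,\nu_i\}.$$

For the arms of Section 4.3, this is at most $(\bar Bi/q)\prod_{l\le i}u_l^{-1}$. So $\mathbb E_\pi g_i$ is a bounded $i$-linear form, for the norm defining $d$, evaluated at $(\pi,\dots,\pi)$. It is therefore continuous in $\pi$.

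In the term containing $\rho_l$, omit $\xi_l$ from $A_{i-1}$. Independence then gives, for $i\ge2$,

$$\mathbb E_\pi g_i\le\bar B\,i\,\mathbb E_\pi\rho\cdot\mathbb P_\pi\{A_{i-2}\le B\}.$$

For every $\pi\in\mathcal X$, the sum $A_{i-2}$ stochastically dominates a binomial variable with parameters $i-2$ and $q/2$. Moreover $\mathbb E_\pi\rho$ is locally bounded on $\mathcal X$. So the series $\sum_i\mathbb E_\pi g_i$ converges locally uniformly, and $G_\pi(B)$ is continuous on $\mathcal X$. ∎
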